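# Tight limits of decision rules for equitable relief reallocation under distributional ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relief prepositioning model of Li, Delage, Zhu, Pinedo, and Ma. One commodity moves freely among $n$ locations, demand is known through scenario-wise ranges, means, and bounds on mean absolute deviations, and each location is judged by its own *Shortage Severity Measure* (SSM). Their affine reallocation rule was within 8% of optimal in experiments. We show that it can leave all but two locations at the worst SSM value, 1, while an adaptive policy keeps every SSM arbitrarily close to 0.

We then determine how far richer rules can repair this. We measure a class of rules by the worst-case factor by which the stock must grow before the class matches every adaptive policy at every location. For sums of terms that each involve at most $k$ demands, the factor is $\Theta(1+n/k^2)$. For linear combinations of $N\ge(n+1)^2$ arbitrary basis functions, the best factor is $\Theta(1+n/\log^2N)$ if the basis depends only on the ranges and means. It is $\Theta(1+\log^3n/\log^2N)$ if the basis may depend on the whole ambiguity set. Thus no polynomial-size basis chosen without the tolerance thresholds achieves a constant factor.

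**Key words:** disaster preparedness, equity, distributionally robust optimization, decision rules, lower bounds

## 1 Introduction

A humanitarian organization (HO) that prepositions supplies must also plan how to share them once demand is known. Li et al. (2024) formulate this task as a two-stage distributionally robust problem. They assign each location an SSM between 0 and 1, which records how severely its shortage can exceed a local tolerance threshold, and they minimize the vector of SSMs lexicographically.

They offer two ways to compute the reallocation policy. Vertex enumeration is exact but has exponential size. The affinely adjustable robust counterpart (AARC) is compact, and its largest observed optimality gap was 8%. A natural way to improve on both is to keep the rule linear in its coefficients and add basis functions, such as breakpoints, products of demands, or indicators of regions. This paper determines, up to constant factors, the worst-case guarantees that this approach can achieve.

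### 1.1 Research Questions

- *Does the observed accuracy of the AARC extend to all instances?* If it does not, the HO needs to know how much extra stock would make up the difference.
- *How complex must a rule be to perform well?* We measure complexity by the number of demands that interact in one term and by the number of basis functions.
- *Does it help to tailor the basis to the data?* The basis of the AARC uses only the mean demands, but a modeler could use the whole ambiguity set.

### 1.2 Our Contributions

1. *Tight bounds.* The *stock factor* of a rule class is the multiple of the stock that it needs, in the worst case, to match an adaptive policy at every location. Table 1 gives its value in the model of Li et al.
2. *Structure of policies.* At a constant factor in stock, every policy can be replaced by one in which a location gives up supplies only to surges rarer than its own. All our upper bounds beyond the separable case are built on this result.
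3. *Managerial insights.* The losses come from location-wise severity targets combined with very unequal surge probabilities. They vanish when the objective is total shortage.

**Table 1: Worst-case stock factors with $n$ locations and $N\ge(n+1)^2$**

| Rule class | Stock factor |
|---|---|
| Sums of functions of one demand (includes the AARC) | between $n/2$ and $\lceil n/2\rceil$ |
| Sums of functions of at most $k$ demands | $\Theta(1+n/k^2)$ |
| Best $N$ basis functions chosen from ranges and means | $\Theta(1+n/\log^2N)$ |
| Best $N$ basis functions chosen from the ambiguity set | $\Theta(1+\log^3n/\log^2N)$ |

Section 2 reviews related work, Section 3 sets up the model, and Section 4 states the results. Section 5 discusses their meaning and limits. The appendix contains a small example and all proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The $r$-th unit vector is $\mathbf e_r$. Logarithms are to base 2, $n\ge2$, and the constants in $\Theta(\cdot)$ are absolute.

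## 2 Literature Review

### 2.1 Shortage Severity and Equity

The SSM derives from the satisficing measures of Brown and Sim (2009). It is closely related to the delay measure of Qi (2017) and the buffered probability of exceedance of Mafusalov and Uryasev (2018). The worst-case distribution is chosen separately for each location, and this drives our results. For one aggregate convex shortage cost, a single comonotone distribution is worst (Ben-Tal and Hochman, 1972; Meilijson and Nádas, 1979).

### 2.2 Decision Rules

Affine rules (Ben-Tal et al., 2004) have been extended to polynomial rules (Bertsimas et al., 2011) and lifted rules (Georghiou et al., 2015; Bertsimas et al., 2019). For robust covering problems with $m$ constraints, Bertsimas and Goyal (2012) show that affine rules lose a factor of about $\sqrt m$. For uncertain constraint coefficients, El Housni and Goyal (2018) show that polynomially many static pieces need not improve significantly on one.

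In the distributionally robust setting, Long et al. (2024) study exact solutions and segregated affine rules under supermodularity. Georghiou et al. (2025) give conditions for affine rules to be optimal, and Qi and Yang (2026) give an a posteriori test of exactness.

### 2.3 Approximate Degree and Approximate Rank

Our lower bounds borrow two tools from complexity theory. Lemma 4 is the symmetrization argument of Nisan and Szegedy (1994). Lemma 5 adapts the pattern matrix method of Sherstov (2011), together with Razborov's (2003) idea of approximating averages of a matrix by a low-degree polynomial. Klivans and Sherstov (2010) use approximate rank to bound the number of features needed in learning.

Our upper bounds use the Fejér kernel and Maurey's sampling argument (Pisier, 1981). The size $2^{O(\sqrt n)}$ that results has a counterpart in the disjointness protocol of Aaronson and Ambainis (2005).

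### 2.4 Distinction of Our Work from Past Literature

The lower bounds in Section 2.2 concern rules of a prescribed shape. Our main lower bounds hold for arbitrary basis functions, including ones tailored to the ambiguity set. They are matched by upper bounds that hold on every instance of the model and preserve each SSM exactly. We know of no earlier worst-case guarantee for decision rules in this model.

## 3 Problem Formulation

### 3.1 A Two-stage Model

Before the disaster, the HO opens facilities and prepositions $r_i$ units at each location $i\in[n]$. It then observes a scenario $s$, drawn from a finite set with known probabilities $\omega_s$, and a demand vector $\mathbf d$ in a box $\mathcal D^s=[\underline{\mathbf d}^s,\overline{\mathbf d}^s]\subset\mathbb R_+^n$. It ships $y_{ij}\ge0$ from $i$ to $j$, subject to $\sum_{j\ne i}y_{ij}\le r_i$. Location $i$ ends with $a_i=r_i+\sum_{j\ne i}(y_{ji}-y_{ij})$, and its shortage is $(d_i-a_i)^+$.

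**Definition 1. (Policy)** *A policy with stock $R>0$ is a family of measurable maps $\boldsymbol a^s:\mathcal D^s\to\mathbb R_+^n$ with $\sum_i a_i^s(\mathbf d)\le R$ for all $s$ and $\mathbf d$.*

Every shipment plan gives a policy with $R=\sum_i r_i$. Conversely, once unused stock is assigned to location 1, the shipments $y_{ij}=r_ia_j/R$ implement any policy. Both translations are affine, so they preserve the rule classes below. Multiplying the stock by $\kappa$ means multiplying the inventories, donations, and facility capacities by $\kappa$.

Given $s$, the law of demand is an unknown member of
$$\mathcal F^s=\left\{\mathbb P\text{ on }\mathcal D^s:\ \mathbb E_{\mathbb P}[\mathbf d]=\boldsymbol\mu^s,\ \ \mathbb E_{\mathbb P}|d_j-\mu_j^s|\le\nu_j^s\ \ \forall j\right\},$$
where $\boldsymbol\mu^s\in\mathcal D^s$ and $\boldsymbol\nu^s\ge\mathbf0$. For $\eta\ge0$, put
$$W_i^s(\boldsymbol a,\eta)=\sup_{\mathbb P\in\mathcal F^s}\mathbb E_{\mathbb P}\left(d_i-a_i^s(\mathbf d)-\eta\right)^+,\qquad W_i=\sum_s\omega_sW_i^s .$$

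**Definition 2. (SSM; Li et al., 2024)** *Given a tolerance threshold $\tau_i\ge0$,*
$$\rho_i(\boldsymbol a)=\inf\left\{\alpha\in(0,1]:\ \inf_{\eta\ge0}\left(\eta+W_i(\boldsymbol a,\eta)/\alpha\right)\le\tau_i\right\},$$
*with $\rho_i(\boldsymbol a)=1$ if the set is empty.*

Since $W_i(\boldsymbol a,0)\le\eta+W_i(\boldsymbol a,\eta)$, we have
$$\rho_i(\boldsymbol a)<1\quad\Longrightarrow\quad W_i(\boldsymbol a,0)\le\tau_i. \tag{1}$$

Within one scenario we drop the index $s$. The *surge* at $j$ is $Y_j=(d_j-\mu_j)^+/(\overline d_j-\mu_j)\in[0,1]$, with $Y_j=0$ if $\mu_j=\overline d_j$. If $\mu_j$ is an endpoint of its range, set $p_j=q_j=0$. Otherwise set
$$\hat\nu_j=\min\left\{\nu_j,\frac{2(\mu_j-\underline d_j)(\overline d_j-\mu_j)}{\overline d_j-\underline d_j}\right\},\qquad p_j=\frac{\hat\nu_j}{2(\overline d_j-\mu_j)},\qquad q_j=\frac{\hat\nu_j}{2(\mu_j-\underline d_j)}.$$
We call $p_j$ the *surge probability*. Let $\mathbb P^*\in\mathcal F$ be the product law under which $d_j$ equals $\underline d_j,\mu_j,\overline d_j$ with probabilities $q_j,\,1-p_j-q_j,\,p_j$. Its expectation is $\mathbb E^*$.

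### 3.2 Decision Rules and the Stock Factor

A rule class requires each $a_i^s$ to lie in a prescribed linear space of measurable functions that contains the constants. The coefficients may depend on all the data.

**Definition 3. (Rule Classes)**

i) *An order-$k$ rule is a sum of functions that each depend on at most $k$ demands.*

ii) *A range–mean lifting of size $N$ assigns a space of dimension at most $N$ to each triple $(\underline{\mathbf d},\boldsymbol\mu,\overline{\mathbf d})$.*

iii) *An ambiguity-aware lifting of size $N$ assigns such a space to each quadruple $(\underline{\mathbf d},\boldsymbol\mu,\overline{\mathbf d},\boldsymbol\nu)$.*

The AARC uses rules affine in $(\mathbf d,|\mathbf d-\boldsymbol\mu|)$. These have order 1 and form a range–mean lifting of size $2n+1$. Some limit on the information used by a lifting is needed, because a space chosen from all the data could simply contain an optimal policy.

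**Definition 4. (Stock Factor)** *The stock factor of a rule class is the infimum of all $\kappa$ with the following property. On every instance with $n$ locations, for every policy $\boldsymbol a$ with stock $R$, the class contains a policy $\boldsymbol a'$ with stock $\kappa R$ and $\rho_i(\boldsymbol a')\le\rho_i(\boldsymbol a)$ for all $i$.*

We write $\kappa_{\rm ord}(n,k)$ for the factor of order-$k$ rules. We write $\kappa_{\rm rm}(n,N)$ and $\kappa_{\rm aa}(n,N)$ for the infimum of the factor over range–mean and ambiguity-aware liftings of size $N$. A deterministic demand with threshold zero shows that every factor is at least 1.

## 4 Limits of Decision Rules

### 4.1 Main Results

**Theorem 1.** $\ n/2\le\kappa_{\rm ord}(n,1)\le\lceil n/2\rceil$.

*Proof.* See Appendix B.4.

For higher orders, let $H\le n$ be the largest number, over the scenarios, of intervals $(2^{-r-1},2^{-r}]$, $r=0,1,\dots$, that contain a surge probability.

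**Theorem 2.** *For $1\le k\le n$,*
$$\max\left\{1,\ \frac{n}{(k+1)^2}-1\right\}\le\kappa_{\rm ord}(n,k)\le23+\frac{16n}{k^2}.$$
*Polynomials of degree at most $k$ in the surges achieve the upper bound. On a given instance they also achieve the factor $23+64H/k^2$.*

*Proof.* See Appendix B.5.

Our main theorem places no restriction on the shape of the basis functions.

**Theorem 3.** *For $N\ge(n+1)^2$,*
$$\kappa_{\rm rm}(n,N)=\Theta\left(1+\frac{n}{\log^2N}\right),\qquad\kappa_{\rm aa}(n,N)=\Theta\left(1+\frac{\log^3n}{\log^2N}\right).$$

*Proof.* See Appendix B.6.

The size needed for a bounded factor is therefore $2^{\Theta(\sqrt n)}$ for range–mean liftings and $2^{\Theta(\log^{3/2}n)}$ for ambiguity-aware liftings.

### 4.2 Hard Instances

The lower bounds already affect the largest SSM, which is the first level of the lexicographic objective. Call an instance *$\varepsilon$-safe at stock $R$* if some policy with stock $R$ has every SSM at most $\varepsilon$.

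**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following hold for all $n$ and all $N\ge(n+1)^2$. Each instance has one scenario.*

i) *For each $\delta\in(0,1)$ there is an instance, $\varepsilon$-safe at stock $1+\delta$, on which an order-$k$ policy with stock $R'$ has SSM below 1 at no more than $(k+1)^2\left(1+R'/(1-\delta)\right)$ locations. For $k=1$, the number is at most $2R'/(1-\delta)$.*

ii) *For each range–mean lifting of size $N$ there is an instance, $\varepsilon$-safe at stock $3/2$, on which the lifting needs stock at least $c_\varepsilon n/\log^2N-1/2$ to bring every SSM below 1.*

iii) *The same holds for each ambiguity-aware lifting of size $N$, with the bound $c_\varepsilon\log^3n/\log^2N-1/2$.*

*Proof.* See Appendix B.2.

Take $\delta<1/5$ and $R'=1+\delta$ in part (i). Every AARC policy then leaves all but two locations at SSM 1, although the same stock can keep every SSM at most $\varepsilon$.

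### 4.3 Matching Rules

The following result gives each location a base amount $c_i$, a surge entitlement $b_i$, and a budget $t_i$ for the expected fraction of that entitlement it may forfeit.

**Proposition 2.** *Fix a scenario, a policy $\boldsymbol a$ with stock $R$, and numbers $\eta_i\ge0$. There are $c_i\ge0$, $b_i\in[0,2R]$, and $t_i\in[0,p_i/2]$, with $b_i=0$ whenever $p_i=0$, such that:*

i) *$\sum_ic_i\le7R$.*

ii) *For every $t\ge0$,*
$$\sum_{j:\,p_j\le t}p_jb_j\le4Rt,\qquad\sum_{i:\,t_i\le t\le p_i}b_i\le8R. \tag{2}$$

iii) *Suppose $a_i'\ge c_i+b_i(Y_i-X_i)$ for a function $X_i\ge0$ with $\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}X_i\le t_i$. Then $W_i^s(\boldsymbol a',\eta_i)\le W_i^s(\boldsymbol a,\eta_i)$.*

*Proof.* See Appendix B.3.

The first inequality in (2) allows location $i$ to yield to surges of probability below $t_i$. The second bounds the total entitlement of locations that cannot yield to one another.

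**Remark 1.** *If the objective is the worst-case expected total shortage, a constant allocation in each scenario is optimal. Appendix B.1 recalls the classical argument.*

## 5 Managerial Insights and Conclusions

- *Accuracy for total shortage does not imply accuracy for equity.* On the same demand data, a constant allocation can be optimal for total shortage while every affine rule leaves almost all locations at SSM 1.
- *The spread of surge probabilities controls the loss.* By Theorem 2, a factor linear in $n$ requires exponentially spread probabilities. The factor is bounded when the positive surge probabilities are comparable within each scenario. A logarithmic loss for polynomial-size liftings needs much less: the instances in Proposition 1(iii) have all surge probabilities at least $n^{-4/3}/2$.
- *The basis should reflect which surges are rare.* With $N$ a fixed power of $n$ above 2, using this information lowers the best factor from $\Theta(n/\log^2n)$ to $\Theta(\log n)$.

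The results have three limits. The upper bounds prove that good rules exist, without giving an efficient way to optimize over each class. The lower bounds do not cover bases generated using the thresholds, as in column-and-constraint generation, and they are not computational hardness results. Finally, the upper bounds use free reallocation, so transport restrictions remain a topic for further work.

## Appendix

## A A Three-location Example

**Example 1.** Take one scenario with $\mathcal D=[0,1]^3$, $\boldsymbol\mu=(0.001,0.02,0.4)$, $\boldsymbol\nu=(1,1,1)$, $\boldsymbol\tau=0.3\boldsymbol\mu$, and $R=1$. The policy $a_i=(d_i-\sum_{j<i}d_j)^+$ uses at most $\max_jd_j\le1$ units. Its expected shortage at $i$ is at most $\sum_{j<i}\mu_j$. Taking $\eta=0$ bounds the SSMs by $(0,\,1/6,\,0.175)$.

Now suppose an order-1 policy has every SSM below 1. Apply (1) to the law that puts mass $\mu_j$ on $\mathbf e_j$ and the rest on $\mathbf 0$. This gives $a_i(\mathbf e_i)\ge0.7$. An order-1 function satisfies
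$$a_i(\mathbf e_i)+a_i(\mathbf1-\mathbf e_i)=a_i(\mathbf0)+a_i(\mathbf1). \tag{3}$$
Summing over $i$ gives $2.1\le2R=2$, a contradiction. The optimal largest SSM is thus at most $0.175$, while that of every AARC policy is 1.

## B Proofs

### B.1 Preliminaries

**Lemma 1.** *For every policy $\boldsymbol a$ and location $i$ there is $\eta_i\ge0$ such that $W_i(\boldsymbol a',\eta_i)\le W_i(\boldsymbol a,\eta_i)$ implies $\rho_i(\boldsymbol a')\le\rho_i(\boldsymbol a)$.*

*Proof.* We may assume $\rho=\rho_i(\boldsymbol a)<1$. The function $W_i(\boldsymbol a,\cdot)$ is nonnegative and 1-Lipschitz, so the inner infimum in Definition 2 is attained. Hence there are $\alpha^{(r)}\to\rho$ and $\eta^{(r)}\in[0,\tau_i]$ with $W_i(\boldsymbol a,\eta^{(r)})\le\alpha^{(r)}(\tau_i-\eta^{(r)})$. A limit point $\eta_i$ satisfies $W_i(\boldsymbol a,\eta_i)\le\rho(\tau_i-\eta_i)$. Every $\alpha\in(\rho,1]$ is then feasible for $\boldsymbol a'$. □

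In all upper bounds we fix these $\eta_i$ and work in one scenario at a time.

**Lemma 2** (after Ben-Tal and Hochman, 1972). *Let $f$ be convex on $[\underline d_j,\mu_j]$ and on $[\mu_j,\overline d_j]$. Then every $\mathbb P\in\mathcal F$ satisfies $\mathbb E_{\mathbb P}f(d_j)\le\max\{f(\mu_j),\mathbb E^*f(d_j)\}$. If $f$ is convex on the whole range, the maximum is $\mathbb E^*f(d_j)$. In particular, $\mathbb E_{\mathbb P}Y_j\le p_j$.*

*Proof.* If $p_j=0$, then $d_j=\mu_j$ almost surely. Otherwise, bounding $|d_j-\mu_j|$ by its chord over the range shows that $\mathbb E_{\mathbb P}|d_j-\mu_j|=\theta\hat\nu_j$ for some $\theta\in[0,1]$. The positive and negative parts of $d_j-\mu_j$ each have mean $\theta\hat\nu_j/2$. Bounding $f$ by its two chords gives $\mathbb E_{\mathbb P}f\le(1-\theta)f(\mu_j)+\theta\,\mathbb E^*f$. Jensen's inequality gives the second claim. □

*Proof of Remark 1.* Couple the marginals of $\mathbb P^*$ comonotonically. The support of this law lies on a continuous, unbounded, nondecreasing path from $\mathbf0$. Let $\boldsymbol c$ be the point of the path with $\sum_ic_i=R$. On the support, $\sum_i(d_i-c_i)^+=(\sum_id_i-R)^+$, which no policy can improve. By Lemma 2, this law is worst for the constant allocation $\boldsymbol c$. □

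### B.2 Proof of Proposition 1

Fix $\varepsilon,\delta\in(0,1)$, and put $\mu=\delta/n$ and $\gamma=\varepsilon\delta/2$. A *chain instance* has the following data:

- Every demand has range $[0,1]$ and mean $\mu$.
- The deviation bounds are $\nu_j=2(1-\mu)p_j$, for chosen surge probabilities $p_j\in(0,\mu]$.
- A list $A=(i_1,\dots,i_h)$ of locations satisfies $p_{i_r}=\mu\gamma^{h-r}$.
- The thresholds are $\tau_i=\delta p_i$ for $i\in A$ and $\tau_i=1$ otherwise.

For $S\subseteq[n]$, let $\mathbf d^S$ equal 1 on $S$ and $\mu$ elsewhere.

**Lemma 3.** *(a) A chain instance is $\varepsilon$-safe at stock $1+\delta$.*

*(b) Let $i\in A$ and $\rho_i(\boldsymbol a)<1$. Let $S$ be a random set that contains $i$ and satisfies $\Pr(j\in S)\le p_j/p_i$ for all $j$. Then $\mathbb E\,a_i(\mathbf d^S)\ge1-\delta$.*

*Proof.* (a) Locations outside $A$ receive nothing and have SSM 0. Set
$$a_{i_r}=\mu+\Big(Y_{i_r}-\sum_{r'<r}Y_{i_{r'}}\Big)^+ .$$
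Replacing the inner sum by a maximum makes the positive parts telescope, so the total is at most $n\mu+1=1+\delta$. Since $d_i\le\mu+Y_i$, the shortage at $i_r$ is at most $\sum_{r'<r}Y_{i_{r'}}$. By Lemma 2, its mean is at most $p_{i_r}\gamma/(1-\gamma)\le\varepsilon\tau_{i_r}$. Take $\eta=0$.

(b) Draw $S$, and then draw the demand as follows. With probability $p_i$ it is $\mathbf d^S$. With probability $p_i(1-\mu)/\mu$ it is 0 on $S$ and $\mu$ elsewhere. With the remaining probability $1-p_i/\mu$ it is $\mu$ everywhere. Coordinate $j$ has mean $\mu$ and mean absolute deviation $2(1-\mu)p_i\Pr(j\in S)\le\nu_j$. This law is in $\mathcal F$, so (1) gives $p_i\,\mathbb E[1-a_i(\mathbf d^S)]\le\delta p_i$. □

**Lemma 4** (after Nisan and Szegedy, 1994). *Let $F$ be a polynomial of degree at most $D$ whose values on $\{0,1\}^h$ lie in an interval of length $L$. If $F(\mathbf e_r)-F(\mathbf0)\ge c>0$ for all $r$, then $L\ge c(h/D^2-1)$.*

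*Proof.* We may assume $h>D^2$. The average of $F$ over the points with $t$ ones is a polynomial $f(t)$ of degree at most $D$. Put $c'=\max_{[0,h]}|f'|\ge c$. Each point of $[0,h]$ is within $1/2$ of an integer, so the range of $f$ on $[0,h]$ has length at most $L+c'$. Markov's inequality for polynomials gives $c'\le D^2(L+c')/h$. Thus $L\ge c'(h/D^2-1)$. □

*Proof of part (i).* Take $A=(1,\dots,n)$. Given an order-$k$ policy with stock $R'$, let $I$ be the set of locations with SSM below 1. Identify $\boldsymbol\xi\in\{0,1\}^I$ with a subset of $I$. Then $a_i(\mathbf d^{\boldsymbol\xi})$ is a polynomial of degree at most $k$ in $\boldsymbol\xi$. Lemma 3(b) gives $a_i(\mathbf d^{\{i\}})\ge1-\delta$ for $i\in I$.

The polynomial $F(\boldsymbol\xi)=\sum_{i\in I}\xi_ia_i(\mathbf d^{\boldsymbol\xi})$ has degree at most $k+1$, takes values in $[0,R']$, and vanishes at $\mathbf0$. Lemma 4 gives $R'\ge(1-\delta)(|I|/(k+1)^2-1)$. For $k=1$, summing (3) on this cube gives $(1-\delta)|I|\le2R'$. □

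For parts (ii) and (iii), let $h\ge1$ and $g,\ell\ge2$ satisfy $hg\ell\le n$. Arrange $hg\ell$ locations in $h$ *tiers*, each made of $g$ *groups* of $\ell$ locations. Let $A=(i_1,\dots,i_h)$ contain one uniformly chosen location from each tier. Let $S$ contain one uniformly chosen location from each group. All choices are independent. The indicators $\xi_r=\mathbb 1\{i_r\in S\}$ are then independent with mean $1/\ell$.

**Lemma 5.** *Let $V$ have dimension at most $N$. Suppose that for each $A$ there is a policy $\boldsymbol a^A$ with stock $R'$ and components in $V$ such that*
$$\mathbb E\left[a^A_{i_r}(\mathbf d^S)\mid A,\ \boldsymbol\xi=\mathbf e_r\right]\ge1/2\qquad\text{for all }r. \tag{4}$$
*Then $R'\ge h/(4D^2)-1/2$, where $D=\lceil\log(64n^3N)/\log g\rceil$.*

*Proof.* We may assume $R'\le n$. Define the matrix
$$M(A,S)=\sum_r\xi_r\,a^A_{i_r}(\mathbf d^S)\in[0,R'].$$
Its rows lie in the span of the functions $S\mapsto\mathbb 1\{i\in S\}\psi(\mathbf d^S)$ with $i\in[n]$ and $\psi\in V$. Its rank is therefore at most $nN$. View matrices as operators between the $L^2$ spaces of $S$ and $A$, so that $(Mf)(A)=\mathbb E_S[M(A,S)f(S)]$. The Hilbert–Schmidt norm of $M$ is at most $R'$, so its trace norm is at most $R'\sqrt{nN}$.

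Put $F(\boldsymbol\xi)=\mathbb E[M\mid\boldsymbol\xi]$. Then $0\le F\le R'$, $F(\mathbf0)=0$, and $F(\mathbf e_r)\ge1/2$. For $T\subseteq[h]$, let $\zeta_T=\prod_{r\in T}(\ell\xi_r-1)$. These functions form an orthogonal basis with squared norms $(\ell-1)^{|T|}$, so
$$F(\boldsymbol\xi)=\sum_T\hat F_T\prod_{r\in T}\frac{\ell\xi_r-1}{\ell-1},\qquad\hat F_T=\mathbb E[M\zeta_T]. \tag{5}$$
Each product in (5) has absolute value at most 1 on the cube.

Within one tier, the matrix $\ell\xi_r-1$ is the operator $(Kf)(i)=\mathbb E[f\mid i\in S]-\mathbb Ef$. Let $S_1,\dots,S_g$ be the choices that $S$ makes in this tier. By their independence,
$$\|Kf\|^2=\frac1g\sum_{u=1}^g\operatorname{Var}\left(\mathbb E[f\mid S_u]\right)\le\frac{\operatorname{Var}f}{g}.$$
Both $K$ and its adjoint annihilate constants.

The matrix $\zeta_T$ is the tensor product of $K$ in the tiers of $T$ and the averaging operator in the other tiers. Hence $\|\zeta_T\|\le g^{-|T|/2}$, and distinct $\zeta_T$ have orthogonal row spaces and orthogonal column spaces. It follows that $\Psi=\sum_{|T|>D}\operatorname{sign}(\hat F_T)\zeta_T$ has operator norm at most $g^{-D/2}$. By duality of the trace and operator norms,
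$$\sum_{|T|>D}|\hat F_T|=\mathbb E[M\Psi]\le R'\sqrt{nN}\,g^{-D/2}\le\frac18 .$$
Truncating (5) at degree $D$ thus changes $F$ by at most $1/8$ at each point of the cube. Apply Lemma 4 to the truncation, with $L=R'+1/4$ and $c=1/4$. □

*Proof of part (ii).* For bounded $n$, parts (ii) and (iii) hold by taking $c_\varepsilon$ small, so assume $n$ is large. Take $\delta=1/2$, $g=\ell=2$, and $h=\lfloor n/4\rfloor$. For each $A$, use the chain instance with $p_j=\mu$ outside $A$. These instances share their ranges and means, so the lifting assigns them one space $V$.

Suppose each instance has a policy from $V$ with stock $R'$ and every SSM below 1. Given $\boldsymbol\xi=\mathbf e_r$, the set $S$ meets $A$ only in $i_r$, and its other members have $p_j=\mu\ge p_{i_r}$. Lemma 3(b) gives (4). Lemma 5 applies with $D=O(\log N)$. As the family is finite, one of its instances requires the stated stock. □

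*Proof of part (iii).* Take $\delta=1/2$, $g=\ell=\lfloor n^{1/3}\rfloor$, and $h=\lfloor\log\ell/\log(1/\gamma)\rfloor\le\ell$. Give every location in tier $r$ the probability $\mu\gamma^{h-r}$, and give the remaining locations the probability $\mu$. Each $A$ defines a chain instance, and only the thresholds depend on $A$. The lifting again assigns one space $V$.

Given $A$ and $\boldsymbol\xi=\mathbf e_r$, each $j\ne i_r$ lies in $S$ with probability at most
$$\frac1{\ell-1}\le\frac1{\ell\gamma}\le\gamma^{h-1}\le\frac{p_j}{p_{i_r}}.$$
Lemma 3(b) gives (4) as before. Lemma 5 now applies with $h$ of order $\log n$ for fixed $\varepsilon$, and with $D=O(\log N/\log n)$. □

### B.3 Proof of Proposition 2

Write $W_i$ for $W_i^s(\boldsymbol a,\eta_i)$. Put $v_i(d_i)=(d_i-\eta_i)^+$ and $\bar v_i=v_i(\overline d_i)$. For any nonnegative allocation, $(d_i-a_i-\eta_i)^+=(v_i-a_i)^+$. Define
$$\sigma_i=a_i(\boldsymbol\mu)+2\,\mathbb E^*a_i,\qquad\text{so that}\qquad\sum_i\sigma_i\le3R.$$

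*Step 1: Locations for which a constant suffices.* By Lemma 2, the constant allocation $\sigma_i$ has worst-case expected excess $\mathbb E^*(v_i-\sigma_i)^+$. This is zero if $\mathbb P^*(v_i>\sigma_i)=0$. If $\mathbb P^*(v_i>\sigma_i)\ge1/2$, it equals
$$\mathbb E^*v_i-\mathbb E^*\min\{v_i,\sigma_i\}\le\mathbb E^*v_i-\sigma_i/2\le\mathbb E^*(v_i-a_i)\le W_i.$$
In both cases, set $c_i=\sigma_i$ and $b_i=t_i=0$. Part (iii) then holds.

Call the other locations *exposed*. They satisfy $0<p_i<1/2$ and $v_i(\underline d_i)\le\sigma_i<\bar v_i$.

*Step 2: A lower bound on $W_i$.* For $t>0$, let $\mathbb Q_t$ be the following product law. If $p_j\ge t$, then $d_j$ is $\overline d_j$ or $\mu_j$ with equal probability. Otherwise $d_j=\mu_j$. For exposed $i$, define
$$f_i(t)=\mathbb E_{\mathbb Q_t}\left[\min\{a_i,\bar v_i\}\mid d_i=\overline d_i\right]\quad\text{for }0<t\le p_i,$$
and $f_i(t)=0$ for $t>p_i$. Put $G_i=\int_0^{p_i}f_i(t)\,dt$. Each conditioning event has probability $1/2$, so
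$$0\le f_i(t)\le\min\{\bar v_i,R\},\qquad\sum_{i\text{ exposed}}f_i(t)\le2R. \tag{6}$$

Fix an exposed $i$. For $j\ne i$, choose $\theta_j\in[0,1/2]$ with $\theta_jp_j=\min\{p_i,p_j\}/2$. Let $\beta=\mathbb P^*(v_i\le\sigma_i)>1/2$. Draw $d_i$ from its marginal under $\mathbb P^*$, and draw the other demands as follows.

- If $d_i=\overline d_i$, draw $t$ uniformly from $(0,p_i]$ and use $\mathbb Q_t$.
- If $v_i(d_i)\le\sigma_i$, let $d_j=\underline d_j$ with probability $\theta_jq_j/\beta\le1$, and let $d_j=\mu_j$ otherwise.
- In the remaining case, $d_i=\mu_i$ and $v_i(\mu_i)>\sigma_i$. Let $\mathbf d=\boldsymbol\mu$.

The law of $d_j$ mixes its marginal under $\mathbb P^*$, with weight $\theta_j$, and the point mass at $\mu_j$. The joint law is therefore in $\mathcal F$. Since $a_i(\boldsymbol\mu)\le\sigma_i$, the first and third cases give
$$W_i\ge p_i\bar v_i-G_i+(1-p_i-q_i)\left(v_i(\mu_i)-\sigma_i\right)^+. \tag{7}$$

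*Step 3: The parameters.* For exposed $i$, set
$$b_i=\min\{\bar v_i,\,2G_i/p_i\},\qquad t_i=p_i-G_i/b_i,\qquad c_i=\sigma_i+2p_ib_i,$$
with $t_i=p_i/2$ if $G_i=0$. By (6), $G_i/p_i\le b_i\le2G_i/p_i\le2R$. Hence $0\le t_i\le p_i/2$, and $b_i(p_i-t_i)=G_i$ in all cases.

Summing over exposed locations and using (6),
$$\sum_{p_j\le t}p_jb_j\le2\sum_{p_j\le t}G_j\le2\int_0^t\sum_jf_j\le4Rt.$$
Taking $t=1/2$ gives $\sum_ic_i\le3R+4R$, which is part (i).

For the second inequality in (2), let $t>0$ and $t_i\le t\le p_i$. We claim that $\int_0^{2t}f_i\ge b_it/2$. If $2t\ge p_i$, the integral is $G_i\ge b_ip_i/2$. If $2t<p_i$, then $t_i<p_i/2$, which forces $b_i=\bar v_i\ge f_i$. The integral is then at least $G_i-b_i(p_i-2t)=b_i(2t-t_i)\ge b_it$.

By (6), these integrals sum to at most $4Rt$, so the corresponding $b_i$ sum to at most $8R$. The case $t=0$ follows by taking $t>0$ small. This proves part (ii).

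*Step 4: The guarantee.* Fix an exposed $i$. The function $\psi(d_i)=(v_i-c_i-b_iY_i)^+$ is convex on each side of $\mu_i$, and $(v_i-a_i')^+\le\psi(d_i)+b_iX_i$. Put
$$B=p_i(\bar v_i-b_i)+(1-p_i-q_i)\left(v_i(\mu_i)-\sigma_i\right)^+\ge0.$$
Since $\psi(\underline d_i)=0$, we have $\mathbb E^*\psi\le B$.

We also have $\psi(\mu_i)\le B$. This is clear if $v_i(\mu_i)\le\sigma_i$. Otherwise $q_i=\beta>1/2$, so $(p_i+q_i)c_i\ge(p_i+q_i)\sigma_i+p_ib_i$. Convexity of $v_i$ gives
$$(p_i+q_i)v_i(\mu_i)\le p_i\bar v_i+q_iv_i(\underline d_i)\le p_i\bar v_i+(p_i+q_i)\sigma_i.$$
Subtracting yields $(p_i+q_i)\psi(\mu_i)\le p_i(\bar v_i-b_i)$. Together with $\psi(\mu_i)\le(v_i(\mu_i)-\sigma_i)^+$, this gives $\psi(\mu_i)\le B$.

By Lemma 2, the worst-case expected excess of $a_i'$ is at most $B+b_it_i$. This equals the right side of (7). □

### B.4 Proof of Theorem 1

Proposition 1(i) gives $\kappa_{\rm ord}(n,1)\ge\frac{1-\delta}{1+\delta}\cdot\frac n2$. Let $\delta\to0$.

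For the upper bound, let $\mathcal G=\prod_j\{\underline d_j,\mu_j,\overline d_j\}$. Maximizing $\mathbb E(d_i-a_i-\eta_i)^+$ over the laws in $\mathcal F$ supported on $\mathcal G$ is a feasible finite linear program. Its dual gives an affine function $\Pi_i(\mathbf d,\mathbf z)$, nondecreasing in $\mathbf z$, such that
$$\Pi_i(\boldsymbol\mu,\boldsymbol\nu)\le W_i^s(\boldsymbol a,\eta_i),\qquad\Pi_i(\mathbf d,|\mathbf d-\boldsymbol\mu|)\ge(d_i-a_i(\mathbf d)-\eta_i)^+\quad\text{on }\mathcal G.$$
Let $\mathcal C$ be the convex hull of the points $(\mathbf d,|\mathbf d-\boldsymbol\mu|)$ with $\mathbf d\in\mathcal G$. It is a product of possibly degenerate triangles and contains $(\mathbf d,|\mathbf d-\boldsymbol\mu|)$ for all $\mathbf d\in\mathcal D$. Put $L_i=d_i-\eta_i-\Pi_i$. The inequalities $\Pi_i\ge0$ and $\sum_iL_i^+\le R$ hold at the generating points, and hence on $\mathcal C$.

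Split the locations into pairs. For a pair $\{i,j\}$, the convex function $L_i^+$ lies below the concave function $R-L_j^+$ on $\mathcal C$. By the separation theorem, some affine function lies between them on $\mathcal C$. Let $a_i'$ be this function evaluated at $(\mathbf d,|\mathbf d-\boldsymbol\mu|)$, and let $a_j'=R-a_i'$.

Both allocations are nonnegative and have order 1. Moreover $(d_i-a_i'-\eta_i)^+\le\Pi_i$, whose expectation under any law in $\mathcal F$ is at most $\Pi_i(\boldsymbol\mu,\boldsymbol\nu)$. The same holds for $j$. An unpaired location receives $R$. The total stock is $\lceil n/2\rceil R$, and Lemma 1 completes the proof. □

### B.5 Proof of Theorem 2

The lower bound follows from Proposition 1(i) as $\delta\to0$.

For the upper bound, let $T_m$ be the Chebyshev polynomial of degree $m\ge1$, and put
$$\varphi_m(x)=\left(\frac{1-T_m(1-2x)}{2m^2x}\right)^2 .$$
This is a polynomial of degree $2m-2$. At $x=\sin^2\theta$, the expression in parentheses is
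$$\frac{\sin^2m\theta}{m^2\sin^2\theta}=1-\frac2{m^2}\sum_{u,u'=1}^m\sin^2\left((u-u')\theta\right)\ge1-\frac{m^2x}3 .$$
Here we used $|\sin u\theta|\le|u||\sin\theta|$ for integers $u$. Consequently,
$$\max\left\{0,\,1-\tfrac23m^2x\right\}\le\varphi_m(x)\le\min\left\{1,(m^2x)^{-2}\right\}\qquad\text{for }0\le x\le1. \tag{8}$$

Take the parameters of Proposition 2. For $i\in J\subseteq[n]$, define
$$Z_i^J=\frac1{4R}\sum_{j\in J:\,p_j<t_i}b_jY_j,\qquad Z_i=Z_i^{[n]}.$$
By Lemma 2 and (2), $\mathbb E_{\mathbb P}Z_i^J\le t_i$ for every $\mathbb P\in\mathcal F$. By (2) again,
$$\sum_{j:\,t/2<p_j\le t}b_j\le8R\qquad\text{for every }t>0. \tag{9}$$

**Lemma 6.** *Fix $\mathbf d\in\mathcal D$, $J\subseteq[n]$, and $\lambda\ge1$. For each $i\in J$ with $Z_i^J\le\lambda m^2$, put $\phi_i=\varphi_m\left(Z_i^J/(\lambda m^2)\right)$. Then $\max\{0,1-\frac23Z_i^J\}\le\phi_i\le1$, and the sum of $b_iY_i\phi_i$ over these $i$ is at most $8R(1+\lambda)$.*

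*Proof.* The first claim follows from (8). For the second, we show that for every $z\ge0$,
$$\sum_{i\in J:\,Z_i^J\le z}b_iY_i\le8R+4Rz. \tag{10}$$
Among the indices in this sum, choose $i^*$ with the largest $t_{i^*}$. Those with $p_i<t_{i^*}$ contribute at most $4RZ^J_{i^*}\le4Rz$. The others satisfy $t_i\le t_{i^*}\le p_i$ and contribute at most $8R$ by (2).

By (8), $\phi_i\ge y>0$ implies $Z_i^J\le\lambda y^{-1/2}$. Integrating (10) over these level sets bounds the sum by $\int_0^1(8R+4R\lambda y^{-1/2})\,dy=8R(1+\lambda)$. □

From $b_j\le2R$ and (9), we have $Z_i\le\Lambda:=\min\{n/2,2H\}$. Apply Lemma 6 with $J=[n]$, $m=\lceil k/2\rceil$, and $\lambda=1+\Lambda/m^2$. The rule $a_i'=c_i+b_iY_i\phi_i$ is nonnegative and has degree at most $2m-1\le k$ in the surges. It satisfies Proposition 2(iii) with $X_i=Z_i$. Its stock is at most
$$7R+8R(1+\lambda)\le(23+32\Lambda/k^2)R .$$
Lemma 1 completes the proof. □

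### B.6 Proof of Theorem 3

The lower bounds follow from parts (ii) and (iii) of Proposition 1 with $\varepsilon=1/2$, since every factor is at least 1. For the upper bounds, Lemma 1 shows that it suffices to satisfy Proposition 2(iii).

**Range–mean liftings.** We first make $\varphi_m$ sparse. Let $\bar w$ denote the average of the entries of a vector $\boldsymbol w$.

**Lemma 7.** *There is an absolute constant $C$ such that, for each $m\ge1$, some polynomial $\Phi$ with at most $2^{Cm}$ monomials satisfies*
$$\varphi_m(\bar w)\le\Phi(\boldsymbol w)\le\varphi_m(\bar w)+2/m^2\qquad\text{for all }\boldsymbol w\in[0,1]^{m^2}.$$

*Proof.* By the Chebyshev recurrence, the absolute values of the coefficients of $T_m(1-2x)$ sum to at most $7^m$. Those of $\varphi_m$ therefore sum to at most $49^m$. Put $\Delta=49^{-m}/m^2$, and sample $Q=\lceil(2m^3+1)/\Delta^2\rceil$ independent uniform tuples $(j_1,\dots,j_{2m})\in[m^2]^{2m}$.

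Fix $\boldsymbol w^1,\dots,\boldsymbol w^{2m}\in\{0,1\}^{m^2}$. By Hoeffding's inequality, the sample average of $\prod_uw^u_{j_u}$ differs from $\prod_u\bar w^u$ by more than $\Delta$ with probability at most $2e^{-2Q\Delta^2}$. There are $2^{2m^3}$ choices of these vectors, so some sample is accurate for all of them. The error is affine in each coordinate separately. The bound $\Delta$ thus extends to vectors with entries in $[0,1]$.

Take the first $r$ vectors equal to $\boldsymbol w$ and the rest equal to $\mathbf1$. This approximates the $r$-th power of $\bar w$ within $\Delta$ using $Q$ monomials, for each $r\le2m$. Substitute these approximations into $\varphi_m$ and add $1/m^2$. The result has at most $(2m+1)Q\le2^{Cm}$ monomials. □

Partition $[n]$ into $\lceil n/m^2\rceil$ fixed blocks of size at most $m^2$. For $i$ in a block $J$, let $\boldsymbol w^{(i)}$ have entries $\mathbb 1\{p_j<t_i\}\,b_jY_j/(4R)$ for $j\in J$, padded with zeros to length $m^2$. Its entries lie in $[0,1]$, and its average is $Z_i^J/m^2$. Set
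$$a_i'=c_i+b_iY_i\,\Phi(\boldsymbol w^{(i)}).$$
By Lemma 7 and Lemma 6 with $\lambda=1$, this rule is nonnegative and satisfies Proposition 2(iii) with $X_i=Z_i^J$. Beyond the base amounts, each block uses at most $16R+m^2\cdot2R\cdot2/m^2=20R$. The stock is at most $(7+20\lceil n/m^2\rceil)R$.

The rule lies in the span of 1 and the products of each $Y_i$ with the monomials of $\Phi$ in the surges of its block. These functions number at most $1+n2^{Cm}$ and depend only on the ranges and means.

Choose the largest $m$ with $2^{Cm}\le\sqrt N$. Then $1+n2^{Cm}\le N$, and the factor is $O(1+n/\log^2N)$. If no $m\ge1$ qualifies, then $n<2^C$, and giving $R$ to every location has a bounded factor.

**Ambiguity-aware liftings.** Define
$$U_i=\sum_{j:\,p_j<t_i/(3n)}Y_j,\qquad\Gamma_i=(1-U_i)^+ .$$
Then $\mathbb E_{\mathbb P}U_i\le t_i/3$ for every $\mathbb P\in\mathcal F$.

Where $\Gamma_i>0$, the indices in $U_i$ contribute at most $1/2$ to $Z_i$. The other indices in $Z_i$ have $p_j\in[t_i/(3n),t_i)$. This range is covered by $\lfloor\log3n\rfloor+1$ intervals of the form $(t/2,t]$, each contributing at most 2 by (9). Hence $Z_i\le\Lambda':=2\log n+6$ wherever $\Gamma_i>0$.

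Take $\lambda=1+\Lambda'/m^2$ and set
$$a_i'=c_i+b_iY_i\,\Gamma_i\,\varphi_m\left(Z_i/(\lambda m^2)\right).$$
By Lemma 6, this rule is nonnegative and uses stock at most $(23+8\Lambda'/m^2)R$.

Where $\Gamma_i>0$, the three factors multiplying $b_i$ lie in $[0,1]$, so their product is at least $Y_i-U_i-\frac23Z_i$. Where $\Gamma_i=0$, the same bound holds because $U_i\ge1$. Proposition 2(iii) therefore applies with $X_i=U_i+\frac23Z_i$.

The set $\{j:p_j<t\}$ takes at most $n+1$ values as $t$ varies. Each $\Gamma_i$ is thus one of at most $n+1$ functions determined by the ambiguity set, and this list includes the constant 1. Their products with the monomials of degree at most $2m-1$ in the surges span a space of dimension at most $(n+1)^{2m}$, which contains the rule. Choosing $m=\lfloor\log N/(2\log(n+1))\rfloor\ge1$ gives the factor $O(1+\log^3n/\log^2N)$. □
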